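# A Short Convergence Proof for Natural-Gradient Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a single elementary convergence proof for the four actor-critic algorithms of Bhatnagar, Sutton, Ghavamzadeh and Lee. Their theorem needs a correction: we exhibit a four-state problem that satisfies its assumptions and for which its asserted limit set is empty. We prove the theorem's full conclusion under a condition on the actor's differential equation that the original proof claims but does not verify. Without that condition, we prove that the critic stays bounded and tracks its target, and that the actor converges whenever it has an asymptotically stable limit point. The main simplification is a telescoping identity, valid on every sample path, which limits the growth of the critic however quickly the policy changes. No theorem of stochastic approximation is invoked.

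**Key Words:** Actor-critic algorithms, natural gradient, temporal-difference learning, two-timescale stochastic approximation, stability.

## 1 Introduction

An actor-critic algorithm learns a policy and a value function from one trajectory. Its analysis rests on a separation of timescales: the actor moves slowly, so the critic can track the current policy, so the actor follows an ordinary differential equation (ODE).

For the algorithms of Bhatnagar, Sutton, Ghavamzadeh and Lee [3], this reasoning contains a circle. The actor's step grows with the critic's weights, which are not projected. The actor is therefore known to be slow only once the critic is bounded, while the usual bounds on the critic require a slow actor. The analysis in [3] bounds the critic for a frozen policy. Other analyses rescale the actor [11], project the critic [15, 20], or assume boundedness [9, 17].

We break the circle with a deterministic estimate. The successor state in one temporal-difference (TD) update is the current state in the next, so the terms that could make the critic grow exponentially telescope. This shows that the actor's increments tend to zero, which is enough to average the noise. One inequality for linear recursions then gives stability and tracking for every fast variable of all four algorithms.

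Theorems 2–5 of [3] assert almost sure convergence to the set $\mathcal Z$ of asymptotically stable equilibria of the actor's ODE. **As printed they are false, so they cannot be proved under their stated assumptions alone.** Their proof claims a condition, called (B3) there, that the ODE has a globally asymptotically stable equilibrium. This can fail. We prove their conclusion under (B3), and describe what remains true without it.

Section 2 fixes the setting, Section 3 proves two general lemmas, and Section 4 recalls the algorithms. Section 5 contains the convergence proof and Section 6 the counterexample. Section 7 discusses earlier analyses, and Section 8 concludes.

## 2 The Policy Gradient Framework

Consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$ and bounded rewards. At time $t$ the action $a_t$ is drawn from $\pi^{\theta_t}(s_t,\cdot)$, where $\theta_t$ is determined by the past. Write $X_t=(s_t,a_t,r_{t+1},s_{t+1})$. Each state has a feature vector $f_s$. Norms are Euclidean, or induced by the Euclidean norm.

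**(A1)** For each $\theta$, the state transition matrix $P_\theta$ under $\pi^\theta$ is irreducible.

**(A2)** Each $\pi^\theta(s,a)$ is positive and continuously differentiable in $\theta$.

**(A3)** The function $s\mapsto v^\top f_s$ is constant only when $v=0$.

These are the assumptions of [3], without aperiodicity. Positivity is implicit there in the use of $\psi^\theta_{sa}=\nabla\log\pi^\theta(s,a)$.

Let $d^\theta$ be the stationary distribution of $P_\theta$, and let $\mathbf E_\theta$ denote expectation over a stationary transition $X=(s,a,r,s')$. Put

$$J(\theta)=\mathbf E_\theta[r],\qquad G(\theta)=\mathbf E_\theta[\psi^\theta_{sa}\psi^{\theta\top}_{sa}],\qquad M(\theta)=\mathbf E_\theta[f_s(f_s-f_{s'})^\top].$$

Since $s$ and $s'$ have the same law, (A1) and (A3) give, as in [19],

$$v^\top M(\theta)v=\tfrac12\mathbf E_\theta[(v^\top f_s-v^\top f_{s'})^2]>0\qquad(v\ne0).\tag{1}$$

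For the natural-gradient algorithms we take $G(\theta)$ to be positive definite, as [3] does. Define

$$v^\theta=M(\theta)^{-1}\mathbf E_\theta[(r-J(\theta))f_s],\qquad \delta^\theta(X)=r-J(\theta)+(f_{s'}-f_s)^\top v^\theta,$$

$$g(\theta)=\mathbf E_\theta[\delta^\theta(X)\psi^\theta_{sa}],\qquad w^\theta=G(\theta)^{-1}g(\theta).$$

The vector $d^\theta$ is the unique solution of a linear system with continuous coefficients, so all these quantities are continuous in $\theta$.

As in the analysis of [3], the actor is confined to a compact set $C=\{\theta:q_i(\theta)\le0\text{ for all }i\}$, defined by finitely many continuously differentiable functions. Constraint $i$ is *active* at $\theta$ if $\theta\in\partial C$ and $q_i(\theta)=0$. The active gradients are assumed linearly independent. Let $\Gamma(y)$ be a nearest point of $C$ to $y$, chosen measurably.

Let $T(\theta)$ be the cone of vectors $p$ with $\nabla q_i(\theta)^\top p\le0$ for all active $i$. Call $p$ *inward* at $\theta$ if all these inequalities are strict. In that case $\theta+\eta p\in C$ for small $\eta>0$, and $p$ is inward at all nearby points of $C$. By linear independence, inward vectors are dense in $T(\theta)$.

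The operator that defines the ODE in [3] is

$$\hat\Gamma_\theta(u)=\lim_{\eta\downarrow0}\frac{\Gamma(\theta+\eta u)-\theta}{\eta}=\text{the nearest point of }T(\theta)\text{ to }u.\tag{2}$$

To see the second equality, note that the quotient is bounded and is a nearest point to $u$ in $(C-\theta)/\eta$. Its limit points lie in $T(\theta)$ and are at least as close to $u$ as every inward vector.

## 3 Two-Timescale Stochastic Approximation

The step sizes are deterministic, positive and nonincreasing, with

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\beta_t=o(\alpha_t).$$

Section 3 of [3] introduces the schedules as decreasing, although its displayed conditions do not repeat this. Our proof uses it.

For $\gamma\in\{\alpha,\beta\}$ and a sequence $e_t$ of vectors or matrices, set

$$[e]_\gamma=\limsup_{m\to\infty}\ \max\Big\{\Big\|\sum_{t=m}^{n-1}\gamma_te_t\Big\|\ :\ n\ge m,\ \sum_{t=m}^{n-1}\gamma_t\le1\Big\}.$$

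This quantity is subadditive and is at most $\limsup\|e_t\|$. Write $e_t\sim_\gamma e'_t$ when $[e-e']_\gamma=0$, which is the noise condition of Kushner and Clark [12].

The first lemma is deterministic. Its part (a) places no restriction on the speed of $\theta_t$.

**Lemma 1** Let $\theta_t\in C$ and $x_{t+1}=x_t+\alpha_t(b_t-A_tx_t)$. Suppose that $A_t$ is bounded and $A_t\sim_\alpha\bar A(\theta_t)$, where $\bar A$ is continuous on $C$ and $z^\top\bar A(\theta)z>0$ for $z\ne0$.

(a) There is $K<\infty$ with $\limsup\|x_t\|\le K[b]_\alpha$.

(b) If $\theta_{t+1}-\theta_t=o(\alpha_t)$ and $b_t-A_tx^\star(\theta_t)\sim_\alpha0$ for a continuous function $x^\star$, then $x_t-x^\star(\theta_t)\to0$.

**Proof** (a) Choose $0<\mu\le1\le\lambda$ with $z^\top\bar A(\theta)z\ge\mu\|z\|^2$ on $C$ and $\|A_t\|\le\lambda$. Put $h=\mu/(40\lambda^2)$ and take any $B>[b]_\alpha$. Divide the large indices into consecutive blocks $[m,n)$ with $h\le\sum_{t=m}^{n-1}\alpha_t\le2h$.

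On every sufficiently late block, $\Delta=\max_{m\le t\le n}\|x_t-x_m\|$ satisfies $\Delta\le B+2h\lambda(\|x_m\|+\Delta)$. Hence

$$\Delta\le2B+4h\lambda\|x_m\|.\tag{3}$$

On such a block, $Q=\sum_{t=m}^{n-1}\alpha_tA_t$ satisfies $z^\top Qz\ge\frac12\mu h\|z\|^2$ and $\|Q\|\le2h\lambda$. Thus

$$\|I-Q\|\le(1-\mu h+4h^2\lambda^2)^{1/2}\le1-\tfrac12\mu h+2h^2\lambda^2.$$

Summing the recursion over the block, and using (3) and $10h^2\lambda^2=\mu h/4$, gives

$$\|x_n\|\le\|I-Q\|\,\|x_m\|+B+2h\lambda\Delta\le(1-\tfrac14\mu h)\|x_m\|+2B.$$

So $\limsup\|x_m\|\le8B/(\mu h)$ along block endpoints, and (3) covers the other indices.

(b) The difference $x_t-x^\star(\theta_t)$ obeys the same recursion with input

$$b_t-A_tx^\star(\theta_t)-\big(x^\star(\theta_{t+1})-x^\star(\theta_t)\big)/\alpha_t.$$

Over a window with $\sum_{t=m}^{n-1}\alpha_t\le1$, the last term has weighted sum $x^\star(\theta_n)-x^\star(\theta_m)$. This tends to zero uniformly over such windows, by uniform continuity. Apply (a). □

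The second lemma averages the Markov noise by the Poisson equation method [2]. It needs no rate of decay for the actor's increments.

**Lemma 2** Suppose $\theta_t\in C$ and $\theta_{t+1}-\theta_t\to0$ almost surely. Let $\varphi(\theta,X)$ be continuous, and put $\bar\varphi(\theta)=\mathbf E_\theta[\varphi(\theta,X)]$. Then almost surely $\varphi(\theta_t,X_t)\sim_\gamma\bar\varphi(\theta_t)$ for both $\gamma=\alpha$ and $\gamma=\beta$.

**Proof** We may take $\varphi$ scalar. Let $\varphi_\theta(s)=\mathbf E_\theta[\varphi(\theta,X)\mid s]-\bar\varphi(\theta)$. By irreducibility,

$$V_\theta=(I-P_\theta+\mathbf 1d^{\theta\top})^{-1}\varphi_\theta$$

is well defined, is continuous in $\theta$, and solves $V_\theta-P_\theta V_\theta=\varphi_\theta$. Hence

$$\xi_{t+1}=\varphi(\theta_t,X_t)-\bar\varphi(\theta_t)+V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)$$

is a bounded martingale difference. With $Y_t=V_{\theta_t}(s_t)$,

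$$\varphi(\theta_t,X_t)-\bar\varphi(\theta_t)=\xi_{t+1}+(Y_t-Y_{t+1})+(V_{\theta_{t+1}}-V_{\theta_t})(s_{t+1}).$$

Each of the three terms is $\sim_\gamma0$. For the first, the martingale $\sum\gamma_t\xi_{t+1}$ is bounded in $L^2$ and so converges almost surely. For the second, summation by parts gives $|\sum_{t=m}^{n-1}\gamma_t(Y_t-Y_{t+1})|\le2\gamma_m\sup_t|Y_t|$. The third tends to zero by uniform continuity. □

## 4 Actor-Critic Algorithms

Write $\psi_t=\psi^{\theta_t}_{s_ta_t}$, and fix $c>0$ and $\theta_0\in C$. The four algorithms share the updates

$$\hat J_{t+1}=\hat J_t+c\alpha_t(r_{t+1}-\hat J_t),\qquad\delta_t=r_{t+1}-\hat J_{t+1}+v_t^\top(f_{s_{t+1}}-f_{s_t}),$$

$$v_{t+1}=v_t+\alpha_t\delta_tf_{s_t},\qquad\theta_{t+1}=\Gamma(\theta_t+\beta_tu_t).$$

They differ in the direction $u_t$.

| Algorithm | $u_t$ | Update of $w$ |
|---|---|---|
| 1 | $\delta_t\psi_t$ | none |
| 2 | $G_t^{-1}\delta_t\psi_t$ | none |
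| 3 | $w_{t+1}$ | $w_{t+1}=w_t+\alpha_t(\delta_t-\psi_t^\top w_t)\psi_t$ |
| 4 | $w_{t+1}$ | $w_{t+1}=(1-\alpha_t)w_t+\alpha_tG_t^{-1}\delta_t\psi_t$ |

In Algorithms 2 and 4, $\alpha_t<1$ and $G_t=(1-\alpha_t)G_{t-1}+\alpha_t\psi_t\psi_t^\top$, with $G_0$ positive definite. For these two algorithms we keep the remaining assumption of [3], read as a bound along the run.

**(A4)** Almost surely, $\sup_t\|G_t^{-1}\|<\infty$.

The analysis in [3] reverses the actor's sign in order to speak of costs. This amounts to negating $r$, $\hat J$ and $v$, so our results cover either convention.

## 5 Convergence Analysis

The assumptions of Sections 2–4 are in force throughout. Constants may depend on the sample path. Since $\theta_t\in C$ and $\Gamma$ selects a nearest point,

$$\|\theta_{t+1}-\theta_t\|\le2\beta_t\|u_t\|.\tag{4}$$

### 5.1 A Pathwise Growth Bound

**Lemma 3** For each algorithm, $u_t=O(1/\alpha_t)$, and hence $\theta_{t+1}-\theta_t\to0$. This holds on every sample path, provided for Algorithms 2 and 4 that $G_t^{-1}$ is bounded on it.

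**Proof** Put $\Lambda_t=\sum_{k\le t}\alpha_k$. By monotonicity $\alpha_t\Lambda_t\le\sum_k\alpha_k^2$, so it suffices to prove $u_t=O(\Lambda_t)$.

The sequence $\psi_t$ is bounded. So is $\hat J_t$, whose update is eventually a convex combination. Let $y_t=v_t^\top f_{s_t}$ and $N_t=1+\|v_t\|$. Then $\delta_t$, $y_t$ and $y_{t+1}$ are $O(N_t)$, and

$$\delta_t+y_t=r_{t+1}-\hat J_{t+1}+v_t^\top f_{s_{t+1}}=y_{t+1}+O(1+\alpha_tN_t).$$

Expand $\|v_{t+1}\|^2$ and use $2\delta_ty_t=(\delta_t+y_t)^2-y_t^2-\delta_t^2$ to obtain

$$\|v_{t+1}\|^2-\|v_t\|^2+\alpha_t\delta_t^2=\alpha_t(y_{t+1}^2-y_t^2)+O(\alpha_tN_t+\alpha_t^2N_t^2).\tag{5}$$

Absorb the telescoping term into

$$U_t=1+\|v_t\|^2-\alpha_ty_t^2+\sum_{k<t}\alpha_k\delta_k^2.$$

For large $t$ we have $\alpha_ty_t^2\le\frac12\|v_t\|^2$, so $U_t\ge1$ and $N_t^2=O(U_t)$. The sequence $\epsilon_t=\alpha_t^2+\alpha_t-\alpha_{t+1}$ is nonnegative and summable. For some $K$ and all large $t$, (5) gives $U_{t+1}\le U_t+2K\epsilon_tU_t+2K\alpha_t\sqrt{U_t}$, and therefore

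$$\sqrt{U_{t+1}}\le(1+K\epsilon_t)\sqrt{U_t}+K\alpha_t.$$

Since $\prod(1+K\epsilon_t)<\infty$, we get $\sqrt{U_{t+1}}=O(\Lambda_t)$. In particular,

$$\delta_t=O(\Lambda_t),\qquad\sum_{k\le t}\alpha_k\delta_k^2=O(\Lambda_t^2).\tag{6}$$

The first bound settles Algorithms 1 and 2. It also settles Algorithm 4, where $w_{t+1}$ is a convex combination of $w_0$ and the vectors $G_k^{-1}\delta_k\psi_k$, $k\le t$.

For Algorithm 3, put $z_t=\psi_t^\top w_t$. Once $\alpha_t\|\psi_t\|^2\le1$,

$$\|w_{t+1}\|^2-\|w_t\|^2\le\alpha_t\big(2z_t(\delta_t-z_t)+(\delta_t-z_t)^2\big)=\alpha_t(\delta_t^2-z_t^2).$$

The second bound in (6) now gives $w_{t+1}=O(\Lambda_t)$. In all four cases, (4) yields $\theta_{t+1}-\theta_t=O(\beta_t/\alpha_t)\to0$. □

### 5.2 Convergence Analysis for the Critic

Let $F=g$ for Algorithm 1, and $F=G^{-1}g$ for Algorithms 2–4.

**Lemma 4** Almost surely, $u_t$ is bounded, $u_t\sim_\beta F(\theta_t)$, and each of

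$$\hat J_t-J(\theta_t),\qquad v_t-v^{\theta_t},\qquad G_t^{-1}-G(\theta_t)^{-1},\qquad w_t-w^{\theta_t}\tag{7}$$

that occurs in the algorithm tends to zero.

**Proof** Every fast recursion has the form in Lemma 1, with $G_t$ treated entrywise:

| $x_t$ | $A_t$ | $b_t$ | $\bar A(\theta)$ | $x^\star(\theta)$ |
|---|---|---|---|---|
| $\hat J_t$ | $c$ | $cr_{t+1}$ | $c$ | $J(\theta)$ |
| $v_t$ | $f_{s_t}(f_{s_t}-f_{s_{t+1}})^\top$ | $(r_{t+1}-\hat J_{t+1})f_{s_t}$ | $M(\theta)$ | $v^\theta$ |
| $G_{t-1}$ | $1$ | $\psi_t\psi_t^\top$ | $1$ | $G(\theta)$ |
| $w_t$ (Alg. 3) | $\psi_t\psi_t^\top$ | $\delta_t\psi_t$ | $G(\theta)$ | $w^\theta$ |
| $w_t$ (Alg. 4) | $I$ | $G_t^{-1}\delta_t\psi_t$ | $I$ | $w^\theta$ |

Lemmas 3 and 2 give $A_t\sim_\alpha\bar A(\theta_t)$ in every row. Positivity of $\bar A$ follows from (1) and the assumption on $G$. We go down the table twice.

On the first pass, each $b_t$ is bounded, by the preceding rows and, in the last row, (A4). So each $x_t$ is bounded by Lemma 1(a). Thus $u_t$ is bounded, and (4) improves to $\theta_{t+1}-\theta_t=O(\beta_t)=o(\alpha_t)$.

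On the second pass, the preceding rows let us replace $\hat J_{t+1}$, $\delta_t$ and $G_t^{-1}$ in $b_t$ by $J(\theta_t)$, $\delta^{\theta_t}(X_t)$ and $G(\theta_t)^{-1}$, with error $o(1)$. After this replacement, $b_t-A_tx^\star(\theta_t)$ is a continuous function of $(\theta_t,X_t)$. Its stationary mean is zero by the definition of $x^\star$. Lemmas 2 and 1(b) give $x_t-x^\star(\theta_t)\to0$. In the third row we may pass to inverses, because $G$ is uniformly positive definite on $C$. This proves (7).

For Algorithms 3 and 4 it follows that $u_t-F(\theta_t)\to0$. For Algorithms 1 and 2, make the same replacement in $u_t$ and apply Lemma 2 with $\gamma=\beta$. □

### 5.3 Convergence Analysis for the Actor

The actor's ODE is

$$\dot\zeta=\hat\Gamma_\zeta(F(\zeta)).\tag{8}$$

A *solution* is a Lipschitz curve in $C$ satisfying (8) almost everywhere. We do not need solutions to be unique. Let $\mathcal Z$ be the set of asymptotically stable equilibria: those $\theta^\star$ for which all solutions starting sufficiently near $\theta^\star$ stay in any prescribed neighborhood of it and converge to it.

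Fix a sample path on which Lemma 4 holds, and let $L$ be the set of limit points of $\theta_t$. Put $\sigma_t=\sum_{k<t}\beta_k$. Let $\bar\theta$ interpolate the values $\bar\theta(\sigma_t)=\theta_t$ linearly, and equal $\theta_0$ at negative times. By (4), $\bar\theta$ is bounded and Lipschitz.

By the Arzelà–Ascoli theorem, whenever $\tau_j\to\infty$, a subsequence of $\bar\theta(\tau_j+\cdot)$ converges locally uniformly to a curve $\zeta:\mathbb R\to L$. Call such curves *limit paths*. One passes through each point of $L$. Shifts of limit paths are limit paths, and so are their locally uniform limits, by a diagonal argument.

**Lemma 5** Every limit path solves (8).

**Proof** Let $\zeta$ be differentiable at $\tau$, and let $p$ be inward at $\zeta(\tau)$. Whenever $\theta_{t+1}$ is near $\zeta(\tau)$, a small move from $\theta_{t+1}$ in direction $p$ stays in $C$. Such a move cannot reduce the distance to $\theta_t+\beta_tu_t$, so

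$$p^\top(\theta_{t+1}-\theta_t)\ge\beta_tp^\top u_t.$$

For small $\eta>0$, sum this over the indices with $\sigma_t\in[\tau_j+\tau,\tau_j+\tau+\eta]$ and let $j\to\infty$. Since $u_t\sim_\beta F(\theta_t)$,

$$p^\top(\zeta(\tau+\eta)-\zeta(\tau))\ge\int_\tau^{\tau+\eta}p^\top F(\zeta(\tau'))\,d\tau'.$$

Hence $p^\top(F(\zeta)-\dot\zeta)\le0$ at time $\tau$. By density this holds for all $p\in T=T(\zeta(\tau))$.

For each active $i$, the function $q_i\circ\zeta$ has a maximum at $\tau$, so both $\dot\zeta$ and $-\dot\zeta$ lie in $T$. Therefore $(p-\dot\zeta)^\top(F(\zeta)-\dot\zeta)\le0$ for all $p\in T$. This says that $\dot\zeta$ is the nearest point of $T$ to $F(\zeta)$, and (2) completes the proof. □

**Theorem 1** For each of Algorithms 1–4, the following hold with probability one.

(a) All iterates are bounded, and the errors (7) tend to zero.

(b) Through every point of $L$ passes a solution of (8) that is defined on $\mathbb R$ and stays in $L$.

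(c) If $L$ contains a point $\theta^\star\in\mathcal Z$, then, omitting variables that the algorithm does not use,

$$(G_t^{-1},\hat J_t,v_t,w_t,\theta_t)\to(G(\theta^\star)^{-1},J(\theta^\star),v^{\theta^\star},w^{\theta^\star},\theta^\star).\tag{9}$$

(d) If every solution of (8) converges to a point of $\mathcal Z$, and in particular under (B3) of [3], then (9) holds for some $\theta^\star\in\mathcal Z$.

**Proof** Parts (a) and (b) follow from Lemmas 4 and 5. Part (d) follows from (b) and (c), since $L$ is nonempty and closed.

For (c), it suffices by (a) to show $\theta_t\to\theta^\star$. Suppose not. Choose $\varepsilon>0$ so small that $\|\theta_t-\theta^\star\|>\varepsilon$ infinitely often, and that every solution starting at distance at most $\varepsilon$ from $\theta^\star$ converges to it. Take $m_j\to\infty$ with $\theta_{m_j}\to\theta^\star$, and let $n_j$ be the first later index with $\|\theta_{n_j}-\theta^\star\|>\varepsilon$.

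Along a subsequence, $\bar\theta(\sigma_{n_j}+\cdot)$ converges to a limit path $\zeta$ with $\|\zeta(0)-\theta^\star\|=\varepsilon$. By stability, there is $\eta>0$ with $\|\zeta(\tau)-\theta^\star\|\ge\eta$ for all $\tau\le0$. Hence $\sigma_{n_j}-\sigma_{m_j}\to\infty$, since a finite limit point $\tau_0$ would give $\zeta(-\tau_0)=\theta^\star$. It follows that

$$\eta\le\|\zeta(\tau)-\theta^\star\|\le\varepsilon\qquad(\tau\le0).$$

A subsequential limit of $\zeta(\cdot-k)$, as $k\to\infty$, is a limit path satisfying these bounds at all times. By Lemma 5 this contradicts the choice of $\varepsilon$. □

**Remark 1** Part (d) is the conclusion of Theorems 2–5 of [3], with $\mathcal Z$ taken for each algorithm's own ODE. In [3] the sets for $g$ and $G^{-1}g$ are identified. We keep them apart, because a positive definite factor can change boundary equilibria, and can change stability when the field is not a gradient.

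### 5.4 The Case of Small Bias

The main proof is now complete. The journal version [4] weakens the claim of [3] to convergence to a neighborhood when the bias $g-\nabla J$ is small. Limit paths also give a result of that kind, without (B3).

Let $W$ be continuously differentiable, for example $W=J$. Put $\chi(\theta)=\|\hat\Gamma_\theta(\nabla W(\theta))\|$, and let $\mathcal K=\{\theta\in C:\chi(\theta)=0\}$ be the set of all its constrained stationary points.

**Corollary 1** Suppose $W(\mathcal K)$ has empty interior. For each $\varepsilon>0$ there is $\rho>0$, depending only on $\varepsilon$, $W$, $C$ and $G$, with the following property. If $\sup_C\|g-\nabla W\|\le\rho$, then for Algorithm 1 the set $L$ lies almost surely within distance $\varepsilon$ of $\mathcal K$. The same holds for Algorithms 2–4 on the event that $L$ lies in the interior of $C$.

**Proof** The value $\chi(\theta)$ is the supremum of $0$ and of $p^\top\nabla W(\theta)$ over inward unit vectors $p$. So $\chi$ is lower semicontinuous. Projection on a convex cone is nonexpansive and satisfies $u^\top\hat\Gamma_\theta(u)=\|\hat\Gamma_\theta(u)\|^2$. In either case of the statement, there are therefore $\kappa,K>0$, depending only on $W,C,G$, such that for $\rho\le1$ limit paths satisfy

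$$\|\dot\zeta\|\le K,\qquad\tfrac{d}{d\tau}W(\zeta)\ge\kappa\chi(\zeta)^2-K\rho\quad\text{a.e.}$$

The compact sets $\mathcal K_\rho=\{\kappa\chi^2\le2K\rho\}$ decrease to $\mathcal K$ as $\rho\downarrow0$. Hence the greatest length $\omega(\rho)$ of an interval in $W(\mathcal K_\rho)$ tends to zero.

Let $\min_LW<\ell<\max_LW$. Take $m_j\to\infty$ with $W(\theta_{m_j})\to\max_LW$, and let $n_j$ be the first later index with $W(\theta_{n_j})<\ell$. Shifting by $\sigma_{n_j}$ gives a limit path with $W(\zeta(0))=\ell$ and $W(\zeta)\ge\ell$ just before time $0$. Outside $\mathcal K_\rho$, $W$ increases strictly along limit paths, so $\zeta(0)\in\mathcal K_\rho$. Thus $\max_LW-\min_LW\le\omega(\rho)$.

At distance at least $\varepsilon/2$ from $\mathcal K$, the function $\chi$ is bounded below by some $\chi_0>0$. A limit path starting at distance at least $\varepsilon$ from $\mathcal K$ stays in this region for time $\varepsilon/(2K)$. In that time it raises $W$ by at least $(\kappa\chi_0^2-K\rho)\varepsilon/(2K)$. For small $\rho$ this exceeds $\omega(\rho)$, so no such path exists. □

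By Sard's theorem on each face of $C$, the hypothesis on $W(\mathcal K)$ holds when $W$ and the $q_i$ are smooth. This includes $W=J$ for Gibbs policies on a box.

## 6 A Counterexample

Let $\mathcal S=\mathcal A=\{-1,1\}^2$. In this section the subscripts 1 and 2 denote coordinates. The next state is the chosen action with probability $1/2$, and otherwise is uniform on $\mathcal S$. Take

$$r=a_1a_2-8s_1s_2,\qquad f_s=s_1,\qquad\pi^\theta(s,a)\propto e^{\theta_1a_1+\theta_2a_2}.$$

**Proposition 1** This problem satisfies (A1)–(A4), every policy gives an irreducible aperiodic chain, and $G(\theta)$ is positive definite. For each of the four algorithms:

(a) If $C=[-1,1]^2$, then $\mathcal Z$ is empty.

(b) If $C=\{1\le\|\theta\|^2\le4\}$, then (8) has no equilibrium at all, and almost surely $\theta_t$ does not converge.

**Proof** All transition probabilities are at least $1/8$, and (A2) and (A3) are clear. Put $m_i=\tanh\theta_i$. The coordinates of $a$ are independent with means $m_i$, so $\psi^\theta_{sa}=a-m$ and $G(\theta)=\operatorname{diag}(1-m_1^2,1-m_2^2)$.

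To check (A4), note that the policy ignores the state. Hence $e_t=\psi_t\psi_t^\top-G(\theta_t)$ is a bounded martingale difference, and $[e]_\alpha=0$ almost surely. By linearity, $G_t$ is a convex combination of $G_0$ and values of $G$ on $C$, plus the solution of the same recursion with input $e_t$. The first part is uniformly positive definite, and the second tends to zero by Lemma 1(a). Every $G_t$ is invertible, so (A4) follows.

In a stationary transition, $s$ is independent of $(a,s')$, with $\mathbf E_\theta[s_i]=m_i/2$ and $\mathbf E_\theta[s_1s_2]=m_1m_2/2$. Therefore

$$v^\theta=\frac{-8\operatorname{Cov}(s_1,s_1s_2)}{\operatorname{Var}(s_1)}=-8m_2\,\frac{2-m_1^2}{4-m_1^2}.$$

Since $\mathbf E[s'_1\mid a]=a_1/2$,

$$g(\theta)=\mathbf E_\theta\big[(a-m)(a_1a_2+\tfrac12v^\theta a_1)\big]=G(\theta)\Big(-\frac{4-3m_1^2}{4-m_1^2}\,m_2,\ \ m_1\Big)^{\!\top}.$$

Both $g$ and $G^{-1}g$ thus have the form

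$$F(\theta)=\big(-k_1(\theta_1)\tanh\theta_2,\ \ k_2(\theta_2)\tanh\theta_1\big)^\top$$

with $k_1,k_2$ smooth and positive.

(a) At an equilibrium, $F_i\ne0$ requires $|\theta_i|=1$ and $\theta_iF_i>0$. On a side of the square the tangential component of $F$ is nonzero. At a corner, $\theta_1F_1$ and $\theta_2F_2$ have opposite signs. So the origin is the only equilibrium. In the interior, solutions conserve

$$\int_0^{\theta_1}\frac{\tanh x}{k_1(x)}\,dx+\int_0^{\theta_2}\frac{\tanh x}{k_2(x)}\,dx,$$

which vanishes only at the origin. The origin is therefore not asymptotically stable.

(b) On the annulus, $\theta_1F_2-\theta_2F_1>0$, while $\hat\Gamma$ changes only the radial component. So there is no equilibrium. By Theorem 1(b), $L$ cannot be a single point. □

Both sets $C$ are admissible in [3]. Part (a) refutes Theorems 2–5 there. Part (b) shows that enlarging $\mathcal Z$ to the set of all equilibria does not repair them. The field $g$ has nonzero circulation around circles centered at the origin, so it is not the gradient of a performance function, contrary to Remark 1 of [3].

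## 7 Relation to Previous Analyses

**The analysis of Bhatnagar et al. [3]:** That argument takes the algorithms in turn. It invokes the stability theorem of Borkar and Meyn [6] for a frozen policy, Borkar's two-timescale theorem [5], and the projection theorem of Kushner and Clark [12]. It also needs Lipschitz estimates. The proof of Theorem 1 uses none of these. Beyond real analysis and elementary facts about finite chains, it needs only the convergence of $L^2$-bounded martingales.

**The analysis of Konda and Tsitsiklis [10, 11]:** This is the closest earlier work, and the idea of treating the critic as a linear recursion in a changing environment is theirs. Their tracking theorem assumes that the environment changes slowly. Their actor guarantees this by shrinking its step when the critic is large. Lemmas 3 and 1(a) derive slow change for the unmodified algorithms.

**Later two-timescale results:** Karmakar and Bhatnagar [9] allow controlled Markov noise but assume bounded iterates. Wu et al. [20] and Panda and Bhatnagar [15] project the critic. Singh, Borkar and Moulines [17] either assume a deterministic bound on the fast iterate or project it. Mahadevan et al. [13] prove stability without projection through rescaled ODEs on both timescales, for noise with a single stationary law. Here that law depends on the actor. These papers obtain rates or cover nonlinear fast recursions, which we do not.

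**Sources of the techniques:** Pathwise quadratic estimates for TD learning go back to Schapire and Warmuth [16], and Gordon [7] studied boundedness of on-policy learning under changing policies. The inequality used for Algorithm 3 is the classical energy bound for the least-mean-squares filter [8]. Section 5.3 is a direct version of the compactness method of [12] and [1], and Corollary 1 follows the approach to biased gradients in [18]. Non-gradient or oscillating behavior of related algorithms is studied in [14, 21]. To our knowledge, the use of (5) to establish the separation of timescales is new, as is the example of Section 6.

## 8 Conclusions and Future Work

The critics of all four algorithms are handled by a pathwise growth bound, an averaging lemma and one inequality for linear recursions. Compactness then handles the actor. The convergence claimed in [3] holds whenever the solutions of the actor's ODE converge to asymptotically stable equilibria, and it can fail otherwise.

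Two extensions seem worth pursuing. One is to derive (A4) from the other assumptions, which we did only for the example. The other is to find an analogue of (5) for eligibility traces.

## References

[1] Benaïm, M. (1996) "A dynamical system approach to stochastic approximations", *SIAM Journal on Control and Optimization*, 34:437–472.

[2] Benveniste, A., Métivier, M. and Priouret, P. (1990) *Adaptive Algorithms and Stochastic Approximations*, Springer.

[3] Bhatnagar, S., Sutton, R.S., Ghavamzadeh, M. and Lee, M. (2007) "Natural-gradient actor-critic algorithms", manuscript dated May 24, 2007.

[4] Bhatnagar, S., Sutton, R.S., Ghavamzadeh, M. and Lee, M. (2009) "Natural actor-critic algorithms", *Automatica*, 45:2471–2482.

[5] Borkar, V.S. (1997) "Stochastic approximation with two time scales", *Systems and Control Letters*, 29:291–294.

[6] Borkar, V.S. and Meyn, S.P. (2000) "The O.D.E. method for convergence of stochastic approximation and reinforcement learning", *SIAM Journal on Control and Optimization*, 38:447–469.

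[7] Gordon, G.J. (2001) "Reinforcement learning with function approximation converges to a region", *Advances in Neural Information Processing Systems*, 13.

[8] Hassibi, B., Sayed, A.H. and Kailath, T. (1996) "$H^\infty$ optimality of the LMS algorithm", *IEEE Transactions on Signal Processing*, 44:267–280.

[9] Karmakar, P. and Bhatnagar, S. (2015) "Two timescale stochastic approximation with controlled Markov noise and off-policy temporal difference learning", arXiv:1503.09105.

[10] Konda, V.R. and Tsitsiklis, J.N. (2003) "Linear stochastic approximation driven by slowly varying Markov chains", *Systems and Control Letters*, 50:95–102.

[11] Konda, V.R. and Tsitsiklis, J.N. (2003) "On actor-critic algorithms", *SIAM Journal on Control and Optimization*, 42:1143–1166.

[12] Kushner, H.J. and Clark, D.S. (1978) *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer.

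[13] Mahadevan, V., Chen, C., Liu, S.D. and Zhang, S. (2026) "Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning", arXiv:2605.31172.

[14] Nota, C. and Thomas, P.S. (2019) "Is the policy gradient a gradient?", arXiv:1906.07073.

[15] Panda, P. and Bhatnagar, S. (2026) "A concentration bound for two-timescale actor-critic algorithm", arXiv:2609.29117.

[16] Schapire, R.E. and Warmuth, M.K. (1996) "On the worst-case analysis of temporal-difference learning algorithms", *Machine Learning*, 22:95–121.

[17] Singh, R., Borkar, V.S. and Moulines, E. (2026) "Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise", arXiv:2609.34791.

[18] Tadić, V.B. and Doucet, A. (2017) "Asymptotic bias of stochastic gradient search", *Annals of Applied Probability*, 27:3255–3304.

[19] Tsitsiklis, J.N. and Van Roy, B. (1999) "Average cost temporal-difference learning", *Automatica*, 35:1799–1808.

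[20] Wu, Y., Zhang, W., Xu, P. and Gu, Q. (2020) "A finite time analysis of two time-scale actor critic methods", arXiv:2005.01350.

[21] Young, K. and Sutton, R.S. (2020) "Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning", arXiv:2010.15268.
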